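# A Short Proof of Linear Convergence for Iterative Scaling and Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized maximum entropy (Maxent) models can be trained by iterative scaling or by coordinate descent. Huang, Hsieh, Chang and Lin (2010) proved that five such methods converge linearly. We give a short, self-contained proof. All five updates solve the same equation, which differs from the gradient formula only by a multiple of the step and a rescaling of the model probabilities. One subtraction then bounds the gradient by the step, for parallel and sequential updates alike. No Hessian matrix, Lipschitz constant or compactness argument is needed. The proof also gives an explicit rate in which the number of features does not appear.

**Keywords:** maximum entropy, iterative scaling, coordinate descent, linear convergence

## 1. Introduction

A maximum entropy (Maxent) model gives a label $y$ in a context $x$ the probability

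$$P_w(y|x)\equiv\frac{e^{w^Tf(x,y)}}{T_w(x)},\qquad T_w(x)\equiv\sum_y e^{w^Tf(x,y)}. \tag{1}$$

Contexts and labels range over finite sets, $w\in R^n$, and $f=(f_1,\dots,f_n)$ is a vector of non-negative features. Let $\tilde P$ be the empirical distribution and $b_t\equiv\sum_{x,y}\tilde P(x,y)f_t(x,y)$. Training minimizes the regularized negative log-likelihood

$$L(w)\equiv\sum_x\tilde P(x)\log T_w(x)-b^Tw+\frac{\|w\|^2}{2\sigma^2}\ \ge 0. \tag{2}$$

Huang et al. (2010) study five methods for this problem. Three are iterative scaling (IS) methods: GIS (Darroch and Ratcliff, 1972), IIS (Della Pietra et al., 1997) and SCGIS (Goodman, 2002). The others are exact coordinate descent (CD) and their Algorithm 3, a Newton variant with line search that we call NCD.

Their main result, linear convergence, has two parts. Their Theorem 2, adapted from Chang et al. (2008), derives it from conditions on the objective and the steps. Their Theorems 1 and 3–5 verify these conditions for the five methods. The first part now takes one line by a known argument, which we include. Most of the work is in the second part, and this is the part we simplify.

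Section 2 puts the methods in a common form and states the results. Section 3 compares our argument with existing ones, and Section 4 discusses its limits. Section 5 contains all proofs, none of which relies on a cited result.

**Notation** The norm $\|\cdot\|$ is Euclidean, $e_t$ is the $t$-th unit vector, and $Y$ is the number of labels. Put

$$F\equiv\max_{x,y}\sum_tf_t(x,y),\qquad E_w[\phi]\equiv\sum_{x,y}\tilde P(x)P_w(y|x)\phi(x,y),$$

with $F\equiv1$ if all features vanish. Differentiating (2) gives

$$\nabla_tL(w)=\frac{w_t}{\sigma^2}-b_t+E_w[f_t]. \tag{3}$$

We write $L^*\equiv\inf L$ and $\Delta_k\equiv L(w^k)-L^*$, where $w^k$ is the $k$-th iterate.

## 2. A Common Equation for Iterative Scaling and Coordinate Descent Methods

We recall the five methods, reduce them to one equation, and state the convergence results.

### 2.1 The Methods

An iteration moves from $w$ to $w+z$ and computes each $z_t$ once, from a base point $u$. In the parallel methods GIS and IIS, $u=w$. In the sequential methods SCGIS, CD and NCD, $u$ is $w$ plus the steps already taken in this iteration. In both cases $u_t=w_t$. The coordinates may be visited in any order, and the order may change between iterations.

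By (1) and (2), for any $u$ and $d$,

$$L(u+d)-L(u)=\sum_tQ_t(d_t)+\sum_x\tilde P(x)\log\sum_yP_u(y|x)e^{d^Tf(x,y)}, \tag{4}$$

where $Q_t(s)\equiv(2u_ts+s^2)/(2\sigma^2)-b_ts$. An IS method takes $z_t$ to be the minimizer of

$$A_t(s)\equiv Q_t(s)+E_u\Big[f_t\,\frac{e^{c_ts}-1}{c_t}\Big]. \tag{5}$$

Table 1 lists $c_t=c_t(x,y)$, and terms with $f_t(x,y)=0$ are omitted.

CD and NCD use $A_t(s)\equiv L(u+se_t)-L(u)$. CD minimizes this function. NCD fixes $\beta\in(0,1)$ and $\gamma\in(0,1/2)$, and takes $z_t=-\lambda A_t'(0)/A_t''(0)$ with the first $\lambda$ among $1,\beta,\beta^2,\dots$ such that

$$A_t(z_t)\le\gamma z_tA_t'(0). \tag{6}$$

We call the four methods other than NCD *exact*.

### 2.2 The Common Equation

An exact method solves $A_t'(z_t)=0$, while NCD solves $A_t'(0)+z_tA_t''(0)/\lambda=0$. By (3) and (5), each of these equations reads

$$h_tz_t+\frac{w_t}{\sigma^2}-b_t+E_{v^t}\big[f_te^{c_tz_t}\big]=0, \tag{7}$$

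with the following entries.

| Method | $v^t$ | $c_t(x,y)$ | $h_t$ |
|---|---|---|---|
| GIS | $w$ | $F$ | $1/\sigma^2$ |
| IIS | $w$ | $\sum_jf_j(x,y)$ | $1/\sigma^2$ |
| SCGIS | $u$ | $\max_{x',y'}f_t(x',y')$ | $1/\sigma^2$ |
| CD | $u+z_te_t$ | $0$ | $1/\sigma^2$ |
| NCD | $u$ | $0$ | $A_t''(0)/\lambda$ |

Table 1: The five methods as instances of (7).

In every row, $0\le c_t\le F$, and each coordinate of $v^t$ agrees with that of $w$ or of $w+z$. When $z$ is small, the weights multiplying $f_t$ in (7) and in (3) therefore have a ratio close to one. Our proof rests on this observation.

### 2.3 Convergence of the Five Methods

By linear convergence we mean that, for some $\mu\in(0,1)$,

$$\Delta_{k+1}\le(1-\mu)\Delta_k\quad\text{for all }k\ge0. \tag{8}$$

Huang et al. (2010) obtain it from two conditions with constants $\nu,\eta>0$:

$$L(w^k)-L(w^{k+1})\ge\nu\|w^{k+1}-w^k\|^2, \tag{9}$$

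$$\|w^{k+1}-w^k\|\ge\eta\|\nabla L(w^k)\|. \tag{10}$$

The following known criterion contains their Theorem 2 and applies to general objectives.

**Theorem 1** *Let $L:R^n\to R$ be differentiable and bounded below, and let $\{w^k\}$ satisfy (9) and (10). Then (8) holds provided that, for some $M>0$,*

$$L(w)-L^*\le M\|\nabla L(w)\|^2\quad\text{on }U\equiv\{w\mid L(w)\le L(w^0)\}. \tag{11}$$

*In particular, (8) holds if $L$ is convex, attains its minimum, and satisfies $\|\nabla L(u)-\nabla L(v)\|\ge\tau\|u-v\|$ on $U$ for some $\tau>0$.*

Section 5.1 gives the proof. We now turn to the unconditional statement.

**Theorem 2** *Let $L$ be given by (2). From any $w^0$, the iterates of GIS, IIS, SCGIS, CD and NCD satisfy (8), (9) and (10), and converge to the unique minimizer of $L$.*

Section 5.2 gives the proof. A few more lines, in Section 5.3, yield a simple explicit rate.

**Theorem 3** *Let $\kappa\equiv\sigma^2F^2$. Set $(\theta,a)=(1,1)$ for the exact methods and $(\theta,a)=(2\gamma,(1+\kappa)/\beta)$ for NCD. Then (8) holds with*

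$$\mu=\frac{\theta}{\max\{(a+6\kappa)^2,\ 18\kappa\Delta_0\}}.$$

If $w^0=0$, then $\Delta_0\le L(0)=\log Y$. For 0/1 features, $F$ is the largest number of features active at one pair $(x,y)$, which can be far smaller than $n$.

### 2.4 Related Work

Proving convergence from a sufficient decrease and a bound on the gradient is a standard plan (Luo and Tseng, 1993; Attouch et al., 2013), and we keep it. Inequality (11) is due to Polyak (1963). Karimi et al. (2016) show how it shortens many proofs and relate it to error bounds. Theorem 1 is an instance of their approach. Our proof of (9) uses the classical IS bounds, as presented by Huang et al. (2010), and the usual analysis of the line search of Armijo (1966).

The closest general analyses are those of Mairal (2013) for surrogate functions, Hong et al. (2017) for cyclic block surrogates, and Beck and Tetruashvili (2013) and Li et al. (2018) for cyclic block descent. Among scaling algorithms, She and Tang (2019) derive linear convergence of iterative proportional scaling from coordinate descent theory. Carlier (2022) gives an elementary proof for the multi-marginal Sinkhorn algorithm by bounding the iterates and then following Beck and Tetruashvili.

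The bound that we use on ratios of probabilities is familiar from the exponential mechanism of McSherry and Talwar (2007). Multiplicative control also replaces Lipschitz assumptions in Bach (2010) and Karimireddy et al. (2018), where it is applied to Hessians. Our contribution is to apply the ratio bound directly to the common equation (7). We have not seen this argument, or Theorem 3, in earlier work.

## 3. Comparison with Existing Proofs

The shortest proof of Theorem 2 that we can assemble from the literature combines Theorem 1 with the general analyses above. Besides proving (9) and (11) and bounding the line search, as we also do, it has three tasks.

1. **Obtain Lipschitz constants for the sub-problems.** Mairal (2013) and Hong et al. (2017) assume such constants. The derivative of (5) grows exponentially, so one must first restrict to a bounded set and then bound the curvature uniformly over base points and steps.
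2. **Obtain a Lipschitz constant for $\nabla L$.** This is normally done by bounding the Hessian matrix.
3. **Move the partial derivatives to one point.** A sequential method evaluates them at $n$ different points. Each is transferred using a Lipschitz constant, and the errors are added.

Subtracting (7) from (3) replaces all three tasks. The resulting estimate holds from every point of $R^n$ and does not distinguish parallel from sequential updates.

The third task also introduces the dimension into the rate. For SCGIS and CD, the constants in Sections 7.1–7.3 of Huang et al. (2010) give a value of $\mu$ that is at most $n^{-4}$. The iteration bounds of Beck and Tetruashvili (2013), and those of Li et al. (2018) for non-quadratic objectives, contain a factor $n$. In our proof the error in coordinate $t$ carries the weight $E_w[f_t]$, and these weights sum to at most $F$.

## 4. Discussion and Conclusions

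For IS methods, $\mu$ must depend on the starting point. Take $n=1$ and $f_1\equiv1$, so that $L(w)=\log Y+w^2/(2\sigma^2)$. At $w^0=-B<0$, equation (7) becomes $e^z=1+(B-z)/\sigma^2$. Hence $0<z\le\log(1+B/\sigma^2)$, and $\Delta_1/\Delta_0=(1-z/B)^2\to1$ as $B\to\infty$.

We do not claim that the dependence on $\kappa$ in Theorem 3 is optimal. Our argument also needs the log-linear form (1), whereas the general analyses cover many other objectives. For Maxent, that form lets one elementary estimate serve all five methods.

## 5. Proofs and Derivations

Throughout this section, $w=w^k$, $z=w^{k+1}-w^k$ and $r=\|z\|$.

### 5.1 Proof of Theorem 1

By (9), the iterates stay in $U$. Applying (9), (10) and (11) in turn,

$$\Delta_k-\Delta_{k+1}\ge\nu r^2\ge\nu\eta^2\|\nabla L(w)\|^2\ge\frac{\nu\eta^2}{M}\Delta_k.$$

Thus (8) holds with $\mu=\min\{1/2,\nu\eta^2/M\}$. In the particular case, a minimizer $w^*$ lies in $U$ and has zero gradient. Then (11) follows from $L(w)-L^*\le\nabla L(w)^T(w-w^*)\le\|\nabla L(w)\|^2/\tau$, which is valid at every point of $U$. ∎

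### 5.2 Proof of Theorem 2

We verify (9), (10) and (11). Put $H\equiv\sigma^{-2}+F^2$, and let

$$(\nu,h)\equiv\Big(\frac1{2\sigma^2},\frac1{\sigma^2}\Big)\ \text{ for the exact methods},\qquad(\nu,h)\equiv\Big(\frac\gamma{\sigma^2},\frac H\beta\Big)\ \text{ for NCD}.$$

**Condition (9).** We show that

$$L(w+z)-L(w)\le\sum_tA_t(z_t)\le-\nu r^2. \tag{12}$$

For CD and NCD, the first relation is a telescoping equality. For an IS method, let $d$ be one update: $d=z$ for GIS and IIS, and $d=z_te_t$ for SCGIS. At each $(x,y)$, the weights $f_t/c_t$ of the coordinates being updated sum to at most one. Placing the remaining weight at $0$, convexity of the exponential gives

$$e^{d^Tf}-1\le\sum_t\frac{f_t}{c_t}\big(e^{c_td_t}-1\big).$$

By (4) and $\log\alpha\le\alpha-1$, the update changes $L$ by at most the sum of $A_t(z_t)$ over these coordinates. Adding over the updates proves the first relation.

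For the second, note that $A_t(0)=0$ and $A_t''\ge\sigma^{-2}$. For IS methods this is immediate from (5). For CD and NCD, $A_t''(s)-\sigma^{-2}$ is the $\tilde P$-average of the variance of $f_t(x,\cdot)$ under $P_{u+se_t}(\cdot|x)$, so $\sigma^{-2}\le A_t''\le H$. An exact method therefore has a unique step, and expanding about it gives $0=A_t(0)\ge A_t(z_t)+\nu z_t^2$.

For NCD, write $g=A_t'(0)$. A trial step is $s=-g/q$ with $q=A_t''(0)/\lambda$. It passes (6) whenever $q\ge H$, because then

$$A_t(s)\le gs+\tfrac12qs^2=\tfrac12gs\le\gamma gs.$$

The values of $q$ start in $[\sigma^{-2},H]$ and grow by the factor $1/\beta$. The search thus stops with $\sigma^{-2}\le h_t\le H/\beta$, and (6) gives $A_t(z_t)\le-\gamma h_tz_t^2\le-\nu z_t^2$. This proves (12), and shows that $0<h_t\le h$ for all five methods.

**Condition (10).** Subtract (7) from (3):

$$\nabla_tL(w)=-h_tz_t+E_w\big[f_t(1-\rho_t)\big],\qquad\rho_t(x,y)\equiv e^{c_tz_t}\cdot e^{(v^t-w)^Tf(x,y)}\cdot\frac{T_w(x)}{T_{v^t}(x)}.$$

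Each of the three factors of $\rho_t$ lies in $[e^{-Fr},e^{Fr}]$. For the first, $0\le c_t\le F$. For the second, every coordinate of $v^t-w$ has absolute value at most $r$. The third is the reciprocal of the average of the second under $P_w(\cdot|x)$. Hence $|1-\rho_t|\le e^{3Fr}-1$. Since $f_t\ge0$ and $\sum_tf_t\le F$, the triangle inequality gives

$$\|\nabla L(w)\|\le hr+F\big(e^{3Fr}-1\big). \tag{13}$$

By (9), $r\le R\equiv\sqrt{\Delta_0/\nu}$. As $e^s-1\le se^s$, condition (10) holds with $1/\eta=h+3F^2e^{3FR}$.

**Condition (11).** Jensen's inequality for the logarithm in (4) gives, for all $u$ and $d$,

$$L(u+d)-L(u)\ge\nabla L(u)^Td+\frac{\|d\|^2}{2\sigma^2}\ge-\frac{\sigma^2}2\|\nabla L(u)\|^2. \tag{14}$$

Taking the infimum over $d$ proves (11) with $M=\sigma^2/2$, and Theorem 1 gives (8).

Finally, $\nu\|w^{k+1}-w^k\|^2\le\Delta_k\le(1-\mu)^k\Delta_0$, so the iterates converge to a point $w^*$ with $L(w^*)=L^*$. The first inequality in (14), at $u=w^*$, shows that there is no other minimizer. ∎

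### 5.3 Proof of Theorem 3

Note that $\theta=2\sigma^2\nu$ and $a=\sigma^2h$. If $3Fr>1$, then (9) gives

$$\Delta_k-\Delta_{k+1}\ge\frac{\nu}{9F^2}=\frac{\theta}{18\kappa}\ge\mu\Delta_0\ge\mu\Delta_k.$$

If $3Fr\le1$, then $e^{3Fr}-1\le6Fr$, so (14), (13) and (9) give

$$\Delta_k\le\frac{\sigma^2}2(h+6F^2)^2r^2\le\frac{(a+6\kappa)^2}{\theta}(\Delta_k-\Delta_{k+1}).$$

In both cases (8) holds with the stated $\mu$. ∎
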